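# WHEN IS STEINIZED EMPIRICAL BAYES ESTIMATION MINIMAX?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ independent normal observations with unknown means and known variances, and let $\kappa$ be the ratio of the largest variance to the smallest. Tan's Steinized Bayes estimator is minimax for each fixed prior variance, but in applications the prior variance is estimated. We ask which estimates preserve exact minimaxity. For shrinkage toward zero with the standard multiplier, and provided that no small group of observations dominates the sum of squared variances, there are three regimes for large $n$. The Prasad–Rao and SURE estimates preserve minimaxity for every $\kappa$. The Fay–Herriot estimate preserves it up to $\kappa\sim\sqrt n/2$, and maximum likelihood up to $\kappa$ of order $n^{1/4}$. Both limits are sharp in the worst case. Under a similar proviso, $\sqrt n/2$ is also the sharp limit for Tan's residual and subspace shrinkage estimators, with covariates and a SURE-tuned multiplier. Finally, deleting four terms from the Prasad–Rao formula gives an estimator that is minimax for every $n\ge3$ and all variances.

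**Key words and phrases:** Empirical Bayes, Fay–Herriot model, minimax estimation, Stein's unbiased risk estimate, unequal variance, variance component.

## 1. Introduction

Suppose that we observe
$$Y=\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,D),\qquad D=\mathrm{diag}(d_1,\dots,d_n),$$
where $d_1\ge\dots\ge d_n>0$ are known, and estimate $\theta$ with risk $R(\delta,\theta)=E_\theta\|\delta-\theta\|^2$. An estimator is minimax if and only if its risk never exceeds $\operatorname{tr}D$. An $n\times q$ covariate matrix $X$ of rank $q$ may be available, with $n\ge q+3$. The case $q=0$ means shrinkage toward zero.

For a prior $\mathcal N(X\beta,\gamma I)$ with given $(\gamma,\beta)$, Berger (1982) and Tan (2015) found minimax estimators with nearly the smallest Bayes risk. Tan (2016) obtained two empirical Bayes procedures from the latter by estimating the prior variance as in Fay and Herriot (1979). That method was preferred to maximum likelihood and to minimization of Stein's (1981) unbiased risk estimate (SURE), partly because its estimating equation is monotone.

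Minimaxity at each fixed $\gamma$ need not survive the substitution of an estimate, as Tan (2015) cautioned. The available theory is asymptotic. When $\kappa=d_1/d_n=O(n^\eta)$ with $\eta<1/6$, it controls the risk up to $o(n)$ over bounded sets of means (Tan (2016, Cor. 2)). This does not decide whether either procedure is minimax for any $n$.

We ask whether exact minimaxity depends on which estimate of $\gamma$ is used, and find that it does. Let
$$N=\sum_{j=1}^n d_j^2/d_1^2$$
be the effective number of high-variance observations. The table concerns $q=0$, the standard multiplier $\lambda=1$, large $n$, and matrices $D$ with $N\ge\log^4n$.

| Estimate of $\gamma$ | Smallest $\kappa$ at which minimaxity can fail |
|---|---|
| Prasad–Rao or SURE | none |
| Fay–Herriot | $\{1/2+o(1)\}\sqrt n$ |
| Maximum likelihood | of order $n^{1/4}$ |

The Prasad–Rao, Fay–Herriot, and likelihood equations weight the squared observations by $(d_j+\gamma)^{-k}$ with $k=0,1,2$. The first row holds for every fixed $0\le k<1$, and the last for every fixed $1<k\le2$. Thus the Fay–Herriot equation lies exactly at a transition.

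Earlier exact results concern other estimators. Berger (1976) obtained minimaxity for all $D$ by shrinking the noisiest observations least. Casella (1980) and Shinozaki and Chang (1993) gave minimaxity conditions for ridge and empirical Bayes estimators. Maruyama, Brown, and George (2022) proposed a James–Stein variant whose sufficient condition for minimaxity is $N\ge n/2+1$. Weinstein, Ma, Brown, and Zhang (2018) achieved minimaxity by binning the variances and shrinking separately within bins, so that no common $\gamma$ is fitted. Tibshirani and Rosset (2019) showed that SURE-tuned shrinkage dominates $Y$ for equal variances and $n\ge5$. We know of no previous exact minimaxity result, positive or negative, for Tan's estimator with unequal variances and an estimated $\gamma$.

Section 2 defines the estimators and Section 3 states the results. All proofs are in the Appendix.

## 2. Steinized Bayes Estimation and Its Tuning

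For $\gamma\ge0$, put $v_j=d_j+\gamma$, $d_j^*=d_j^2/v_j$, and $h_m=(m-2)/\sum_{j\le m}(1/d_j^*)$. Let $\nu$ be the first $m\in\{3,\dots,n-1\}$ with $h_m>d_{m+1}^*$, or $\nu=n$ if there is none. Define
$$h=h_\nu,\qquad a_j=\begin{cases}h/d_j,&j\le\nu,\\ d_j/v_j,&j>\nu,\end{cases}\qquad c=\sum_jv_ja_j^2.$$
For the residual $r=Y-X\beta$, write
$$Q=\sum_ja_j^2r_j^2,\qquad s_j=\frac{ca_j}{Q},\qquad w_j=\frac{a_j^2r_j^2}{Q},\qquad t_j^\lambda=\min(1,\lambda s_j).$$
Tan's estimator $\delta_{\lambda,\gamma,\beta}$ has components $Y_j-t_j^\lambda r_j$, where $0\le\lambda\le2$. The value $\lambda=1$ is the one for which near-Bayes optimality is known. When $q=0$ we write $\delta_{\lambda,\gamma}$.

We need the following elementary properties, several of which appear in Tan (2015, 2016). Primes denote derivatives in $\gamma$.

**Lemma 1.** *Let $b_j=d_ja_j$, $\tau_j=-a_j'/a_j$, and $T=\sum_jd_j^*$.*

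(i) *$b_j=\min(h,d_j^*)$, $\ \sum_j(1-h/d_j^*)_+=2$, $\ c=\sum_jb_j-2h$, and $\max_ja_j\le\kappa\min_ja_j$.*

(ii) *Except at finitely many $\gamma$, $\ 1/v_1\le\tau_1\le\dots\le\tau_n\le1/v_n$ and $-c'=\sum_ja_j^2\le c/v_n$.*

(iii) *$c\ge(n-2)^2d_n^*/n$. If $N\ge8$, then $c\ge T/2\ge Nd_1^*/2$.*

When $q=0$, the usual estimates of $\gamma$ minimize over $\gamma\ge0$ a function of the form
$$\int_0^\gamma\sum_j\pi_j\,\frac{d_j+u-Y_j^2}{(d_j+u)^k}\,du. \tag{2.1}$$
We always take the smallest global minimizer. For $\pi_j=1/n$, call it $\hat\gamma_k$. Then $\hat\gamma_0$ is the estimate of Prasad and Rao (1990), $\hat\gamma_1$ is that of Fay and Herriot, and $\hat\gamma_2$ is the maximum likelihood estimate. The choice $k=3$ and $\pi_j=d_j^2/\sum_ld_l^2$ gives $\hat\gamma_{\rm JX}$, which minimizes the SURE of the Bayes rule (Jiang, Nguyen, and Rao (2011); Xie, Kou, and Brown (2012)).

The residual shrinkage estimator $\delta_{\rm Res}$ of Tan (2016) allows any $q$. It fits $\beta$ by least squares with weights $1/v_j$. It takes $\hat\gamma$ to solve $\sum_jr_j^2/v_j=n-q$, or $\hat\gamma=0$ if there is no solution. It then chooses $\hat\lambda\in[0,2]$ to minimize
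$$\sum_j\{(t_j^\lambda)^2r_j^2-2t_j^\lambda d_j\}+4\sum_{j:\lambda s_j<1}\lambda s_jd_jw_j. \tag{2.2}$$

The subspace shrinkage estimator $\delta_{\rm Sub}$ applies the $q=0$ version of $\delta_{\rm Res}$ to a reduced problem of dimension $n-q$. The variances of that problem are the nonzero eigenvalues of $D-X(X^{\rm T}D^{-1}X)^{-1}X^{\rm T}$. The difference $R(\delta_{\rm Sub},\theta)-\operatorname{tr}D$ equals the corresponding difference in the reduced problem (Tan (2016, eq. (3.7))).

## 3. Minimaxity Results

### 3.1. Monotone moment equations

**Theorem 1.** *Let $q=0$ and fix $0<\lambda<2$. Then $\delta_{\lambda,\hat\gamma}$ is minimax in each of the following cases.*

(i) *$\hat\gamma=\hat\gamma_1$ and $\kappa^2\le(2-\lambda)(n-2)^2/(4n)$.*

(ii) *$\hat\gamma=\hat\gamma_k$ with $0\le k<1$, and $N\ge16/\{(1-k)(2-\lambda)\}$.*

(iii) *$\lambda\le1$, $D$ is arbitrary, and*
$$\hat\gamma=\frac1n\Big(\sum_{j=1}^nY_j^2-\sum_{j=5}^nd_j\Big)_+. \tag{3.1}$$

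*For each $\lambda\in(1,2)$ and all large $n$, the estimator using (3.1) is not minimax for some $D$.*

Formula (3.1) is the Prasad–Rao estimate with the four largest variances not subtracted, a change of at most $4d_1/n$. The subspace reduction holds for any estimator in the reduced problem. Part (iii) therefore also gives a minimax empirical Bayes estimator for every $D$ and $X$.

### 3.2. Residual and subspace shrinkage

For $\lambda=1$, the bound on $\kappa$ in Theorem 1(i) is about $\sqrt n/2$. This constant is sharp, and it is unchanged when $\beta$ and $\lambda$ are also estimated.

**Theorem 2.** *Fix $0<\alpha<1/2$.*

(i) *There is a constant $K=K(\alpha)$ such that, if*
$$N\ge K(q+\log n)\log^2n\qquad\text{and}\qquad\kappa\le(1/2-\alpha)\sqrt n,$$
*then $\delta_{\rm Res}$ and $\delta_{\rm Sub}$ have risk less than $\operatorname{tr}D$ at every $\theta\in\mathbb R^n$.*

(ii) *For fixed $q$ and all large $n$, there are $D$ and $X$ with $N\ge n^{1/16}$ and $\kappa=(1/2+\alpha)\sqrt n$ for which neither estimator is minimax. For $q=0$, the same holds for $\delta_{1,\hat\gamma_1}$.*

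Part (i) has no remainder term, no bound on $\theta$, and no leverage condition on $X$, and it allows $q$ to grow. Since $N\ge n/\kappa^2$, the condition on $N$ is automatic for fixed $q$ when $\kappa=o(\sqrt n/\log^{3/2}n)$.

Informally, the failure in (ii) occurs when one noisy outlier supplies almost all of the left side of the Fay–Herriot equation. Then $\hat\gamma\approx Y_1^2/n-d_1$ is a small difference of two large numbers, and the shrinkage reacts too quickly to $Y_1$.

### 3.3. Likelihood and SURE tuning

For $k>1$, the minimizer of (2.1) can jump as the data vary, so Stein's identity cannot be applied directly.

**Theorem 3.** *Let $q=0$. There are absolute constants $K$ and $C$ for which (i)–(iii) hold.*

(i) *If $N\ge K\log n$ and $\hat\gamma\ge0$ is any measurable function of $(|Y_1|,\dots,|Y_n|)$, then $\sup_\theta R(\delta_{1,\hat\gamma},\theta)\le\operatorname{tr}D+Cd_1$.*

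(ii) *If $N\ge K\log n$, then $\delta_{1,\hat\gamma_{\rm JX}}$ is minimax.*

(iii) *If $1<k\le2$ and $\kappa^4\le n/K$, then $\delta_{1,\hat\gamma_k}$ is minimax.*

(iv) *For each $1<k\le2$, there are $L,\alpha>0$ such that, for all large $n$, some $D$ with $\kappa=Ln^{1/4}$ has $\sup_\theta R(\delta_{1,\hat\gamma_k},\theta)\ge\operatorname{tr}D+\alpha d_1$.*

Under the condition in (i), no sign-invariant tuning can raise the maximum risk by more than a constant multiple of the largest variance. By (iv), maximum likelihood can attain this worst order.

The example in (iv) has $N\ge\sqrt n/L^2$, so the three theorems give the classification announced in Section 1.

**Corollary 1.** *Let $q=0$. Let $\kappa_n(\hat\gamma)$ be the infimum of $\kappa$ over all $D$ with $N\ge\log^4n$ for which $\delta_{1,\hat\gamma}$ is not minimax. For fixed $k$, as $n\to\infty$,*
$$\kappa_n(\hat\gamma_k)\ \begin{cases}=\infty\ \text{ eventually},&0\le k<1,\\ \sim\sqrt n/2,&k=1,\\ \asymp n^{1/4},&1<k\le2,\end{cases}\qquad\text{and}\qquad\kappa_n(\hat\gamma_{\rm JX})=\infty\ \text{ eventually}.$$

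## 4. Conclusion

Under the two-level normal model, the Prasad–Rao, Fay–Herriot, and likelihood estimates are in increasing order of asymptotic efficiency. As a means of preserving minimaxity, their order is reversed. Monotonicity of the estimating equation is not sufficient for minimaxity, as the Fay–Herriot estimate shows, and it is not necessary, as the SURE estimate shows.

The thresholds are worst-case statements. A particular $D$ beyond a threshold may still give a minimax estimator, and the excess risk exhibited for Theorem 2(ii) is small. We have not determined the best constant at order $n^{1/4}$, or whether the logarithms in the conditions on $N$ are needed. All results assume normal errors.

## Appendix: Proofs

### A.1. Preliminaries

**Proof of Lemma 1.** By definition, $h>d_{\nu+1}^*$ if $\nu<n$. Also $h\le d_\nu^*$: this is clear for $\nu=3$, and otherwise it is equivalent to $h_{\nu-1}\le d_\nu^*$. The three identities in (i) follow. For $j<l$ we have $1\le b_j/b_l\le d_j^2/d_l^2$, which gives the ratio bound.

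The index $\nu$ is determined by finitely many rational inequalities, so it changes finitely often. Between changes, $\tau_j=1/v_j$ for $j>\nu$, while for $j\le\nu$,
$$\tau_j=\sum_{l\le\nu}d_l^{-2}\Big/\sum_{l\le\nu}v_ld_l^{-2}\in[1/v_1,1/v_\nu]. \tag{A.1}$$
Differentiating $c=(\nu-2)h+\sum_{j>\nu}d_j^*$ completes (ii).

The same expression is at least $d_n^*\{(\nu-2)^2/\nu+n-\nu\}\ge d_n^*(n-2)^2/n$. Finally, $T-c=\sum_jd_j^*(1-h/d_j^*)_++2h\le4d_1^*$ and $T\ge Nd_1^*$. ∎

Throughout, put $A=\mathrm{diag}(a_j)$ and
$$g_j=-s_jr_j,\qquad U=\|g\|^2=c^2/Q,\qquad\bar b=\sum_jw_jb_j,\qquad\bar\tau=\sum_jw_j\tau_j.$$
For a vector $t$, let $\Delta(t)=\sum_j(t_j^2r_j^2-2t_j\varepsilon_jr_j)$. This is the loss of $(Y_j-t_jr_j)_j$ minus that of $Y$. If $N\ge8$, Lemma 1 and $a_j\le d_1^*/d_1$ give
$$h/c\le2/N,\qquad\sum_js_jd_j=U(1+2h/c),\qquad\max_js_j\le2U/(Nd_1). \tag{A.2}$$

*Rare events.* Since $c\le nh$ and $b_j/h\ge d_j^2/d_1^2$,
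$$U\le n^2d_1^4\Big/\sum_jd_j^2r_j^2. \tag{A.3}$$
Let $l=\#\{j:d_j\ge d_1/n\}$. Then $l\ge N-1$, and $l=n$ if $\kappa\le n$. By (A.3), $\sup_{\gamma,\beta}U$ is at most $n^5d_1$ divided by a noncentral chi-squared variable with at least $l-q$ degrees of freedom. Put $\Xi=d_1+\|\varepsilon\|^2+\sup_{\gamma,\beta}U$. If $l\ge q+9$, as in every application below, Cauchy–Schwarz gives
$$E(\Xi^2;\mathcal B)\le Cn^{10}d_1^2P(\mathcal B)^{1/2}\qquad\text{for every event }\mathcal B. \tag{A.4}$$
Also $|\Delta(t)|\le C\Xi$ whenever $0\le t_j\le2s_j$.

*Positive parts.* If $q=0$ and $\hat\gamma$ depends only on the $|Y_j|$, then $E\Delta(t^\lambda)\le E\Delta(\lambda s)$. This is Baranchik's (1964) argument. Where $\phi=1-\lambda s_j<0$, truncation reduces the loss by $\phi^2Y_j^2-2\phi\theta_jY_j$, and $\theta_jY_j$ has nonnegative conditional mean given the absolute values.

*Stein's identity.* Write $\operatorname{div}g=\sum_jd_j\partial_jg_j$. We use $E(\varepsilon^{\rm T}g)=E\operatorname{div}g$ for fields that are locally Lipschitz off the column space of $X$. At distance $u$ from that space, the fields are $O(u^{-1})$ and their derivatives are $O(1+u^{-2})$, with constants depending on $D$. The identity is valid because the codimension is at least three.

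**Lemma 2.** *Let $q=0$, and evaluate all quantities at a locally Lipschitz $\hat\gamma(Y)$. Put $\rho_j=b_jr_j\partial_j\hat\gamma$. Almost everywhere,*
$$\operatorname{div}g=-U\Big\{1+\frac{2(h-\bar b)}c-\frac Jc\Big\},\qquad J=\sum_j\rho_j\Big(\tau_j-2\bar\tau-\frac{c'}c\Big). \tag{A.5}$$
*If $\partial_j\hat\gamma=2p_jr_j$, with $p_j\ge0$ and $p_jv_j$ nonincreasing in $j$, then*
$$J\le\frac2c\Big(\sum_jp_jb_jr_j^2\Big)\sum_{j>\nu}a_j^2. \tag{A.6}$$

**Proof.** At fixed $\gamma$, the divergence is $-(c/Q)(\sum_jb_j-2\bar b)$. Moreover, $\partial_\gamma\log s_j=c'/c-\tau_j+2\bar\tau$. The chain rule gives (A.5).

We have $\rho_j=w_j\cdot2Qp_jv_jd_j^*/b_j$. The factor multiplying $w_j$ is nonincreasing in $j$, while $\tau_j$ is nondecreasing. Chebyshev's association inequality gives $\sum_j\rho_j\tau_j\le\bar\tau\sum_j\rho_j$. Hence $J\le(\sum_j\rho_j)(-c'/c-\tau_1)$. Finally, $-c'-\tau_1c=\sum_ja_j^2(1-\tau_1v_j)$, and the terms with $j\le\nu$ sum to zero by (A.1). ∎

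The term involving $J$ is a variance-weighted version of the excess degrees of freedom of Tibshirani and Rosset (2019).

### A.2. Proof of Theorem 1(i)–(iii)

By Lemma 2,
$$E\Delta(\lambda s)=\lambda E\Big[U\Big\{\lambda-2-\frac{4(h-\bar b)}c+\frac{2J}c\Big\}\Big]. \tag{A.7}$$
Since $\bar b\le h$, it suffices to show $2J/c\le2-\lambda$. We may assume $\hat\gamma>0$, because $J=0$ almost everywhere on $\{\hat\gamma=0\}$. For $0\le k\le1$, implicit differentiation gives $\partial_j\hat\gamma_k=2p_jY_j$, where
$$p_j=v_j^{-k}\Big/\Big\{k\sum_lY_l^2v_l^{-k-1}+(1-k)\sum_lv_l^{-k}\Big\}.$$
Thus (A.6) applies.

(i) Since $b_jv_j\le d_1^2$, we have $\sum_jp_jb_jr_j^2\le d_1^2$. Put $\psi=d_1^2/(cv_n)$. Lemma 1, (A.5), and (A.6) yield
$$\sum_j\rho_j\le2d_1^2,\qquad J/c\le2\psi,\qquad|J|/c\le4\psi,\qquad\psi\le n\kappa^2/(n-2)^2. \tag{A.8}$$
This proves (i).

(ii) Let $\bar v=n^{-1}\sum_jv_j$. The estimating equation and Chebyshev's inequality give
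$$\sum_jp_jY_j^2\le\frac{\sum_jv_j^{1-k}}{(1-k)\sum_jv_j^{-k}}\le\frac{\bar v}{1-k},\qquad\bar v\sum_j(d_j/v_j)^2\le T.$$
As $N\ge8$, it follows that $2J/c\le4hT/\{(1-k)c^2\}\le16/\{(1-k)N\}$.

(iii) Now $p_j=1/n$. If $\nu=n$, then $J\le0$ by (A.6). Otherwise put $T_1=\sum_{j>\nu}d_j^*$, so that $c=(\nu-2)h+T_1$. By (3.1),
$$\frac{\|Y\|^2}n\le\frac1{n-\nu}\sum_{j>\nu}v_j+\frac1n\sum_{5\le j\le\nu}d_j.$$
Multiply by $\sum_{l>\nu}a_l^2$. The first term on the right contributes at most $T_1$, by Chebyshev's inequality. Each index $5\le j\le\nu$ contributes at most $d_j(d_j/v_j)^2\le d_j^*$, and $d_j^*\le5h/3$ because $5(1-h/d_5^*)\le2$. Therefore
$$2Jc\le4hT_1+8h^2(\nu-4)_+\le\{(\nu-2)h+T_1\}^2=c^2.$$
For $\nu=3$, the second inequality is $(h-T_1)^2\ge0$. For $\nu\ge4$, it follows from $2(\nu-2)\ge4$ and $(\nu-2)^2\ge8(\nu-4)$. Thus $2J/c\le1\le2-\lambda$. ∎

### A.3. Proof of Theorem 2(i)

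The multiplier $\hat\lambda$ can be discontinuous, so we compare $\delta_{\rm Res}$ with a smooth estimator. The comparison uses uniform accuracy of SURE, an idea found in Li (1985) and Kneip (1994). Here the error must be small relative to $U$.

**Lemma 3.** *Let $\ell=q+\log n$ and $N\ge\max(8,\ell)$, and put $\eta=(\ell/N)^{1/2}$. For each $\theta$ there is an event $\mathcal G$ with $P(\mathcal G^c)\le n^{-40}$ on which the following hold. For all $(\gamma,\beta)$ and all $t_j=f(s_j)$, with $f$ nondecreasing and $0\le f(x)\le2x$,*
$$\Big|\sum_jt_j(\varepsilon_j^2-d_j)\Big|\le C\eta U,\qquad\sum_jt_j(d_j-r_j^2)\le C\eta U. \tag{A.9}$$
*If also $\max_jt_j\le\kappa\min_jt_j$, then*
$$\Big|\sum_jt_j(\varepsilon_jr_j-d_j)\Big|\le C\eta U+C(1+\log\kappa)(\ell d_1U)^{1/2}. \tag{A.10}$$

**Proof.** For an interval $I$ of indices, let $P_I$ project onto the span of the restrictions to $I$ of $\theta$ and the columns of $X$. Put $d(I)=\sum_{j\in I}d_j$ and $e(I)=\{\ell d_1d(I)\}^{1/2}+\ell d_1$.

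For independent standard normal $Z_i$ and $\mu_i\ge0$, Laurent and Massart (2000, Lemma 1) give
$$P\Big\{\Big|\sum_i\mu_i(Z_i^2-1)\Big|>2\|\mu\|\sqrt x+2x\max_i\mu_i\Big\}\le2e^{-x}.$$
A union bound gives an event $\mathcal G$ on which, for every $I$,
$$\big|\|\varepsilon_I\|^2-d(I)\big|\le Ce(I),\qquad\|P_I\varepsilon_I\|^2\le C\ell d_1.$$
Because $r_I-\varepsilon_I$ lies in the range of $P_I$, these imply
$$d(I)-\|r_I\|^2\le Ce(I),\qquad|\varepsilon_I^{\rm T}r_I-d(I)|\le Ce(I)+C(\ell d_1)^{1/2}\|r_I\|.$$

The sequence $a_j=\min(h/d_j,d_j/v_j)$ is unimodal, so $I_x=\{j:t_j>x\}$ is an interval. Integrate the preceding bounds over $0<x<\max_jt_j$. By Cauchy–Schwarz and (A.2),
$$\int e(I_x)\,dx\le\Big(\ell d_1\max_jt_j\sum_jt_jd_j\Big)^{1/2}+\ell d_1\max_jt_j\le C\eta U.$$
Finally, $\|r_{I_x}\|\le2\sqrt U/\max(x,\min_jt_j)$. Under the ratio condition, its integral is at most $2\sqrt U(1+\log\kappa)$. ∎

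In the rest of this subsection, $o(1)$ denotes a quantity bounded in absolute value by a function of $K$ that tends to zero as $K\to\infty$. Steps 1 and 2 use only the condition on $N$ and $\kappa\le\sqrt n$.

*Step 1: a smooth estimator.* Let $V=D+\hat\gamma I$ and $H=X(X^{\rm T}V^{-1}X)^{-1}X^{\rm T}V^{-1}$, so that $r=(I-H)Y$. Where $\hat\gamma>0$, differentiating the normal equations and the moment equation gives
$$\nabla\hat\gamma=\frac{2V^{-1}r}{\|V^{-1}r\|^2},\qquad\frac{\partial r}{\partial Y}=I-HO_2,\qquad O_2=I-2ff^{\rm T},\qquad f=\frac{V^{-1}r}{\|V^{-1}r\|}.$$
Where $\hat\gamma=0$, take $\nabla\hat\gamma=0$ and $f=0$. Thus (A.6) and (A.8) remain valid, and $\psi=O(1)$.

With $z=Ar$ and the reflection $O_1=I-2zz^{\rm T}/Q$, we have $\partial g/\partial r=-(U/c)O_1A$. So (A.5) acquires the extra term $(U/c)\operatorname{tr}(DO_1AHO_2)$. Since $V^{-1/2}HV^{1/2}$ is an orthogonal projection of rank $q$,
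$$\|AHD\|\le d_1^*,\qquad d_1\|AH\|\le(d_1^*c\psi)^{1/2}.$$
The trace is therefore at most $qd_1^*+2(d_1^*c\psi)^{1/2}=o(c)$ in absolute value. Hence $\operatorname{div}g=-U\{1-J/c+o(1)\}$.

Put $\tilde\lambda=1+2(h-\bar b)/c=1+O(1/N)$, and let a dot denote the derivative in the direction $Dg$. By (A.8),
$$|\dot{\hat\gamma}|=(U/c)\sum_j\rho_j\le2\psi v_nU.$$
By Lemma 1(ii), the logarithms of $a_j$, $b_j$, $h$, and $c$ thus have dot derivatives $O(U)$. Using $\|g\|=U\|z\|/c$, we also get
$$\|\dot z\|\le\|A'r\|\,|\dot{\hat\gamma}|+(h+d_1\|AH\|)\|g\|=O(U\|z\|).$$
It follows that $\dot{\bar b}=O(hU)$ and $\dot{\tilde\lambda}=O(U/N)$. Since $\operatorname{div}(\tilde\lambda g)=\tilde\lambda\operatorname{div}g+\dot{\tilde\lambda}$, Stein's identity gives
$$E\Delta(\tilde\lambda s)=E[U\{-1+2J/c+o(1)\}]. \tag{A.11}$$

*Step 2: comparison.* If $2\max_js_j<1$, then (2.2) equals $U(\lambda^2-2\lambda\tilde\lambda)$, and so $t^{\hat\lambda}=\tilde\lambda s$. By (A.2), this holds outside $\Omega=\{U\ge Nd_1/4\}$.

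Put $\hat\Delta(t)=\sum_j(t_j^2r_j^2-2t_jd_j)$. On $\Omega\cap\mathcal G$, (A.10) gives $\Delta(t)=\hat\Delta(t)+o(U)$ for every $t=t^\lambda$ and for $t=\tilde\lambda s$. The last term of (2.2) is $O(U/N)$, so $\hat\Delta(t^{\hat\lambda})\le\hat\Delta(t^1)+o(U)$. By (A.9),
$$\hat\Delta(t^1)-\hat\Delta(s)\le2\sum_j(s_j-1)_+(d_j-r_j^2)\le o(U).$$
Both $\hat\Delta(s)$ and $\hat\Delta(\tilde\lambda s)$ equal $-U+o(U)$. Thus $\Delta(t^{\hat\lambda})\le\Delta(\tilde\lambda s)+o(U)$ on $\Omega\cap\mathcal G$.

It remains to bound the contribution of $\Omega\cap\mathcal G^c$ relative to $EU$, which tends to zero as $\theta$ moves away from the column space of $X$. Let $M(y)=\min_\beta\|y-X\beta\|^2$. Then $M(Y)\le\|r\|^2\le\kappa M(Y)$. Since $c/\max_ja_j\ge d_1$, Jensen's inequality gives
$$EU\ge\frac{d_1^2}{\kappa\{M(\theta)+nd_1\}}.$$
On $\Omega$, (A.3) gives $M(Y)\le n^3d_1$, and hence $M(\theta)+nd_1\le3n^3\Xi$. By (A.4),
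$$E(\Xi;\Omega\cap\mathcal G^c)\le3n^4d_1^{-2}\,EU\cdot E(\Xi^2;\mathcal G^c)=O(n^{-6})EU.$$

*Step 3: conclusion.* Combining Steps 1 and 2 with (A.8),
$$R(\delta_{\rm Res},\theta)-\operatorname{tr}D\le\{-1+(1-2\alpha)^2+o(1)\}EU<0$$
for large $K$.

For $\delta_{\rm Sub}$, Weyl's inequalities place the $j$th reduced variance in $[d_{j+q},d_j]$. The reduced problem therefore has variance ratio at most $\kappa$ and effective number at least $N-q$. Since $q\le N/K\le n/K$, the result just proved applies to it with $\alpha/2$, after enlarging $K$. ∎

### A.4. The counterexamples in Theorems 1 and 2

Take $d_1=\dots=d_m=\kappa>3$ with $m\ge3$, all other variances equal to 1, and $\theta=(\theta_1,0,\dots,0)^{\rm T}$. Then $\nu=m$ and $h=(1-2/m)\kappa^2/v_1$. Write $S_1=\sum_{j\le m}r_j^2$ and $S_0=\sum_{j>m}r_j^2$, and let
$$\mathcal E=\Big\{\max_j|\varepsilon_j|/\sqrt{d_j}\le\log n,\ \ \sum_{j>m}\varepsilon_j^2\le2n\Big\}.$$
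Its complement has probability smaller than any power of $1/n$. In both examples below, $\kappa\le n$ and $|J|/c=O(\kappa)$. By (A.4), the contributions of $\mathcal E^c$ to the risk, to (A.7), and to (A.11) are also smaller than any power of $1/n$. All the following estimates are uniform on $\mathcal E$ as $n\to\infty$.

*Theorem 2(ii).* Let $X$ consist of the last $q$ coordinate vectors, and take
$$\kappa=(1/2+\alpha)\sqrt n,\qquad m=\lceil n^{1/16}\rceil,\qquad\gamma_*=n^{3/8},\qquad\theta_1^2=(n-q)(\kappa+\gamma_*).$$
Then $S_1/(n-q)=\kappa+\gamma_*+O(\log n)$. The equation $S_1/v_1+S_0/v_n=n-q$ first gives $\hat\gamma\ge\gamma_*-O(\log n)$, and then $\hat\gamma=\gamma_*+O(n^{1/8})$. Consequently,
$$c\sim n/\gamma_*,\qquad-c'/c\sim1/\gamma_*,\qquad\sum_{j>m}w_j\to0,\qquad\tau_1\le\bar\tau=o(1/\gamma_*).$$
Since $S_0/v_n^2=o(S_1/v_1^2)$, we have $\sum_{j\le m}\rho_j\sim2hv_1\sim2\kappa^2$ and $\sum_{j>m}\rho_j\to0$. Therefore
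$$2J/c\sim4\kappa^2/n=(1+2\alpha)^2>1.$$
Also $U\asymp n^{-1/4}$ and $\max_js_j\to0$, so no truncation occurs and $\hat\lambda=\tilde\lambda$. By (A.11), the risk of $\delta_{\rm Res}$ exceeds $\operatorname{tr}D$. When $q=0$, (A.7) gives the same conclusion for $\delta_{1,\hat\gamma_1}$. For $\delta_{\rm Sub}$, the reduced problem simply omits the last $q$ coordinates, and the same calculation applies.

*Last assertion of Theorem 1.* Take $m=3$, $\kappa=n^{3/4}$, $\gamma_*=3n^{1/4}$, and $\theta_1^2=n\gamma_*$. The estimate (3.1) satisfies $\hat\gamma\sim\gamma_*$, and
$$h\sim n/\gamma_*,\qquad c\sim2h,\qquad-c'/c\sim1/(2\gamma_*),\qquad\sum_{j\le3}\rho_j\sim2h\gamma_*,\qquad\sum_{j>3}\rho_j\to0.$$
Again $\sum_{j>3}w_j\to0$, $\bar\tau=o(1/\gamma_*)$, and $\max_js_j\to0$. Hence $\bar b\sim h$ and $2J/c\to1$, with $U\asymp n^{1/4}$. The braces in (A.7) tend to $\lambda-1>0$. ∎

### A.5. Proof of Theorem 3(i)–(iii)

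In case (iii), $N\ge n/\kappa^2\ge\sqrt K\log n$. So in all three cases we may take $N/\log n$ larger than any given constant. It suffices to bound $E\Delta(s)$.

*Step 1: a bound for all $\gamma$.* Let $e=A\theta/\|A\theta\|$, $F(\gamma)=\varepsilon^{\rm T}e$, and $G=\sup_\gamma|F(\gamma)|$, with $G=0$ if $\theta=0$. Then
$$F'=F\sum_j(\tau_j-\tau_1)e_j^2-\Gamma,\qquad\Gamma=\sum_j(\tau_j-\tau_1)e_j\varepsilon_j,$$
so $|F|'\ge-|\Gamma|$ almost everywhere. Thus, for every $\gamma_1$,
$$\sup_{\gamma\le\gamma_1}|F(\gamma)|\le|F(\gamma_1)|+\int_0^\infty|\Gamma|\,d\gamma.$$
Since $0\le\tau_j-\tau_1\le d_1/(v_jv_1)$, the standard deviation of $\Gamma$ is at most $d_1/(2\sqrt\gamma\,v_1)$. This integrates to $\pi\sqrt{d_1}/2$. Minkowski's inequality and monotone convergence give, for standard normal $Z$ and $p\ge1$,
$$\|G\|_p\le(1+\pi/2)\sqrt{d_1}\,\|Z\|_p.$$
We may therefore add the requirement $G^2\le Cd_1\log n$ to $\mathcal G$, keeping $P(\mathcal G^c)\le2n^{-40}$.

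On $\mathcal G$, (A.2) and (A.9) give
$$\sum_js_j\varepsilon_j^2=U\{1+O(\eta)\},\qquad\Big(\sum_js_j^2\theta_j^2\Big)^{1/2}\le\sqrt U+O\big(U/\sqrt{Nd_1}\big).$$
For large $K$ and every $\gamma$, it follows that
$$\Delta(s)=U-2\sum_js_j\varepsilon_j^2-2\sum_js_j\theta_j\varepsilon_j\le-\tfrac34U+2G\sqrt U.$$
Put $\xi=\{\Delta(s)+U/2\}_+$, evaluated at $\hat\gamma$. Then $\xi\le4G^21\{U\le64G^2\}$ on $\mathcal G$, and $\xi\le C\Xi$ everywhere. For any probability vector $(\pi_j)$, let $M(y)=\sum_j\pi_jy_j^2$. By (A.4),
$$E[\xi\{d_1+U+M(\varepsilon)\}]\le Cd_1^2. \tag{A.12}$$
In particular $E\Delta(s)\le E\xi\le Cd_1$, which proves (i).

*Step 2: large estimates are regular.* Now let $\hat\gamma$ and $\pi_j$ be those of (ii) or (iii), and put $\Omega=\{\hat\gamma\le5d_1\}$. Outside $\Omega$, the estimate solves
$$\sum_j\omega_j(\gamma)Y_j^2=1,\qquad\omega_j=\pi_jv_j^{-k}\Big/\sum_l\pi_lv_l^{1-k}.$$
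For $\gamma\ge5d_1$ and $1<k\le3$,
$$-\omega_j'/\omega_j\ge k/v_1-(k-1)/\gamma\ge1/(2\gamma).$$
So there is at most one root in $[5d_1,\infty)$. Extended by the value $5d_1$ where there is none, it is a locally Lipschitz function that agrees with $\hat\gamma$ outside $\Omega$. There $Y_j\partial_j\hat\gamma\ge0$ and $\sum_jY_j\partial_j\hat\gamma\le4\hat\gamma$. Hence $J\le8h$, and (A.5) gives $U+2\operatorname{div}g\le-U/2$ once $N\ge64$.

The coefficient of $Y_j^2$ in (2.1) is strictly decreasing in $\gamma$, so $\hat\gamma$ is nondecreasing in each $|Y_j|$. With the other coordinates fixed, $\Omega^c$ therefore has the form $\{|Y_j|>u\}$, up to endpoints. Integrate by parts on these two half-lines. The boundary terms, of the kind studied by Mikkelsen and Hansen (2018), are nonpositive because $Y_jg_j\le0$. Thus $E\{\Delta(s);\Omega^c\}\le-E(U;\Omega^c)/2$, and so
$$E\Delta(s)\le-EU/2+E(\xi;\Omega). \tag{A.13}$$

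*Step 3: a lower bound on $U$.* We claim that, at $\gamma=\hat\gamma$,
$$U\ge\frac K{16}\,\frac{d_1^2}{v_1^2}\max\{v_1,M(Y)\}. \tag{A.14}$$

In case (ii), $\hat\gamma$ minimizes $Q^*-2T$, where $Q^*=\sum_j(d_j/v_j)^2Y_j^2\ge Q$. This function tends to zero as $\gamma\to\infty$, so $Q^*\le2T$ at $\hat\gamma$. Hence $U\ge T/8$. The bounds $T\ge Nd_1^2/v_1$ and $2T\ge Q^*\ge Nd_1^2M(Y)/v_1^2$ prove the claim.

In case (iii), the derivative of (2.1) at $\hat\gamma$ is nonnegative, so $\sum_jY_j^2v_j^{-k}\le\sum_jv_j^{1-k}$. Put $W=v_1^{k-2}\sum_jv_j^{1-k}$. Since $1<k\le2$ and $d^2(d+\gamma)^{k-2}$ increases in $d$,
$$Q\le d_1^2W,\qquad c\ge T/2\ge d_n^2W/2,\qquad W\ge n\max\{v_1,M(Y)\}/v_1^2.$$
Thus $U\ge d_1^2W/(4\kappa^4)$, and the claim follows from $n/\kappa^4\ge K$.

*Step 4: conclusion.* Outside $\Omega$, the estimating equation gives $M(Y)\ge v_1(\hat\gamma/v_1)^k\ge v_1/2$. So $v_1\le6d_1+2M(Y)$ everywhere. By (A.14) and Jensen's inequality,
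$$EU\ge\frac{Kd_1^2}{128\{d_1+M(\theta)\}}.$$
On $\Omega$, (A.14) gives $M(Y)\le U$ for large $K$, and hence $M(\theta)\le2U+2M(\varepsilon)$. By (A.12),
$$E(\xi;\Omega)\le\frac{Cd_1^2}{d_1+M(\theta)}.$$
For large $K$, the right side of (A.13) is negative. ∎

### A.6. Proof of Theorem 3(iv)

Use the variances, the sums $S_0,S_1$, and the event $\mathcal E$ of Section A.4, with $m=3$ and $\kappa=Ln^{1/4}$. The mean will be placed at a jump of $\hat\gamma_k$. Constants below depend only on $k$, and $n\to\infty$ with $L$ fixed.

*Locating the jump.* Put $x=(1+\gamma)/(\kappa-1)$ and $u_i=S_i/\{(n-3)(\kappa-1)\}$. Up to a positive factor, (2.1) is a function $\Psi(x)$ with
$$\Psi'(x)=\frac{B(x)-u_1}{(1+x)^k},\qquad B(x)=(1+1/x)^k(x-u_0)+\frac{3(1+x)}{n-3}.$$
Let $x_0=(k-1)/4$. The function $x^{1-k}(1+x)^k$ has negative derivative on $[x_0,2x_0]$. Hence there is $\zeta\in(0,x_0/4)$ such that $B'<0$ on that interval whenever $u_0\in[\zeta/2,2\zeta]$ and $n$ is large. For such $u_0$, no minimizer $\hat x$ lies in $[x_0,2x_0]$. The sign of $\Psi'$ also shows that $\zeta/4\le\hat x\le u_0+u_1$.

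Define
$$\Phi(u_0,u_1)=\min_{[\zeta/4,x_0]}\Psi-\min_{[2x_0,\infty)}\Psi.$$
For $x$ and $x'$ in these two ranges, $\Psi(x)-\Psi(x')$ is affine in $(u_0,u_1)$. Its coefficients $\int_x^{x'}t^{-k}dt$ and $\int_x^{x'}(1+t)^{-k}dt$ lie between positive constants. Also $-C\le\Phi(u_0,0)<0$. So $\Phi(u_0,\cdot)$ has a unique zero $\sigma(u_0)\le C$, and $\sigma$ is Lipschitz uniformly in $n$. At this zero there is a minimizer at least $2x_0$, so $\sigma\ge x_0$. We have $\hat x>2x_0$ if $u_1>\sigma(u_0)$, and $\hat x<x_0$ if $u_1<\sigma(u_0)$.

*Choosing the mean.* Take $\theta_1,\theta_4>0$ with
$$\theta_1^2=(n-3)(\kappa-1)\sigma(\zeta),\qquad\theta_4^2=(n-3)\{(\kappa-1)\zeta-1\},$$
and all other means zero. With $Z=\varepsilon_1/\sqrt\kappa$,
$$u_0=\zeta+o_p(n^{-1/2}),\qquad u_1=\sigma(\zeta)+2\{\sigma(\zeta)/n\}^{1/2}\{Z+o_p(1)\}.$$
With probability tending to one, therefore, $\hat x>2x_0$ when $Z>0$ and $\hat x<x_0$ when $Z<0$.

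*Computing the risk.* Uniformly on $\mathcal E$, $\hat x$ lies between positive constants, and
$$c\sim\frac n{\kappa\hat x},\qquad a_1\sim\frac1{3(1+\hat x)},\qquad Q\sim a_1^2\theta_1^2,\qquad g_1\sim-\frac{3n}{\kappa\theta_1}\Big(1+\frac1{\hat x}\Big).$$
Here $3n/(\kappa\theta_1)\asymp\sqrt\kappa/L^2$, and
$$-E\{Z(1+1/\hat x);\mathcal E\}\ge\frac1{2x_0\sqrt{2\pi}}+o(1).$$
Hence $E(2\varepsilon_1g_1;\mathcal E)\ge c_1\kappa/L^2$ for a constant $c_1>0$.

On $\mathcal E$ we also have $s_j=O(\kappa^{-2})$ for $j\le3$ and $s_j=O(\kappa^{-3})$ for $j>3$. No truncation occurs, and $2\sum_{j\ge2}\varepsilon_jg_j\ge-c_2\kappa/L^4$. The event $\mathcal E^c$ is negligible by (A.4). Since $\Delta(s)\ge2\varepsilon^{\rm T}g$,
$$R(\delta_{1,\hat\gamma_k},\theta)-\operatorname{tr}D\ge\kappa\{c_1L^{-2}-c_2L^{-4}-o(1)\}.$$
Choosing $L$ large completes the proof. ∎
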